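# The Error Probability of Shannon Entropy Estimation in ∞-Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that an entropy estimate misses its target by more than a fixed amount is studied for i.i.d. samples from a countably infinite alphabet. Where the entropy is discontinuous in reverse I-divergence, no consistent estimator makes this probability exponentially small. The size of that discontinuity is determined here. It yields a bound on the error probability in terms of the largest unknown support size $k_n$ that an estimator can handle with $n$ samples. The data-driven estimator of Silva (2017), which discards rarely observed symbols, meets this bound with the sharp constant at every distribution of finite entropy. The bound can be met everywhere if and only if $k_n=O(n/\log n)$, and at the endpoint it suffices to delete the first occurrence of each symbol. Exact logarithmic asymptotics are also obtained for the classical plug-in estimator. Its distribution-free speed is $n/\log n$, against the $n/\log^2 n$ previously known.

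## 1. Introduction

On finite alphabets, entropy estimators are well understood under two criteria. The first is the alphabet size that $n$ samples can handle. The plug-in estimate is uniformly consistent on alphabets of size $o(n)$ (Paninski, 2003). Better estimators reach $o(n\log n)$, and no estimator goes further (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016).

The second criterion is the probability of an error larger than a fixed $\delta$ at a fixed distribution. For the plug-in estimate it decays exponentially, with an exponent given by the method of types (Csiszár, 1998; see Chazottes and Gabrielli, 2004, for sources with memory). By the argument of Bahadur (1971), no consistent estimator has a larger exponent.

### 1.1 Infinite Alphabets

Antos and Kontoyiannis (2001) proved that the plug-in estimate is strongly consistent at every distribution of finite entropy, even though the entropy is discontinuous in total variation (Ho and Yeung, 2009). Their concentration inequality bounds the error probability by $\exp(-c\,n/\log^2 n)$. To our knowledge, this remains the best bound for that estimator under finite entropy alone.

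Later work gives confidence bounds under moment conditions (Cohen et al., 2021), Berry–Esseen bounds (Yu and Miao, 2026), and the exact bias under regular variation (Hashino and Tsukuda, 2026). For tails no heavier than a power law, Zhao (2021) proves an exponential inequality for the average self-information of the sample, a quantity that involves the unknown distribution.

Silva (2017) proposed to derive estimation results from convergence results for the entropy. He obtained exponential deviation inequalities when the support is finite and unknown. He also introduced a data-driven estimator, which conditions the empirical distribution on the symbols of frequency at least $\epsilon_n$, and studied its consistency and rates. Those rates are no faster than the ones known for the classical plug-in estimate, which leaves open what the threshold achieves.

### 1.2 From discontinuity to error probabilities

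We ask the following question. *How small can the error probability be at an arbitrary distribution of finite entropy, and does discarding rare symbols make it smaller?*

The convergence result that matters here is due to Harremoës and Topsøe (2001) and Harremoës (2007). The entropy is continuous in reverse I-divergence at the *power dominated* distributions. It is discontinuous at the remaining ones, which are called *hyperbolic*. At a hyperbolic distribution Bahadur's exponent is zero, so it neither gives the speed of decay nor separates one estimator from another.

We replace it by a finer quantity $\Delta_k(\mu,\delta)$: the least divergence from $\mu$ at which a distribution on $k$ symbols can change the entropy by more than $\delta$. The results are as follows.

- We find the asymptotics of $\Delta_k(\mu,\delta)$ for every $\mu$, with no regularity condition on the tail (Theorem 1).
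- An estimator that handles all supports of size $o(k_n)$ has error probability at least $\exp\{-(1+o(1))\,n\Delta_{k_n}(\mu,\delta)\}$ at every $\mu$ (Theorem 2).
- Silva's estimator attains this bound for all $\mu$ and $\delta$ at once, with $k_n\asymp 1/(\epsilon_n\log(1/\epsilon_n))$ (Theorem 5). The main tool is a deviation inequality in reverse I-divergence that holds on infinite alphabets (Theorem 4).
- The bound is attainable everywhere exactly when $k_n=O(n/\log n)$ (Theorem 6).
- We find the exact exponent of the classical plug-in estimate (Theorem 3) and the best distribution-free speeds (Theorem 7).

Section 2 gives the notation and the discontinuity result. The estimation results are stated in Sections 3, 4 and 5 and proved in Section 6. Section 7 concludes, and the appendices contain two auxiliary propositions and the computation for an example.

## 2. Preliminaries

Let $\mathbb X=\{1,2,\dots\}$, and let $\mathcal P$ be the set of distributions on $\mathbb X$. Logarithms are natural. For $\mu\in\mathcal P$ with support $A_\mu$, write
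$$H(\mu)=-\sum_x\mu(x)\log\mu(x),\qquad D(\nu\|\mu)=\sum_x\nu(x)\log\frac{\nu(x)}{\mu(x)}.$$
The distributions with finite entropy, with finite support, and with at most $k$ atoms form the sets $\mathbb H$, $\mathcal F$ and $\mathcal F_k$. The notation $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that the ratio stays between two positive constants.

Under $\mathbb P_\mu$, the observations $X_1,\dots,X_n$ are i.i.d. with law $\mu$. The count of the symbol $x$ is $N_x$, and $\hat\mu_n(x)=N_x/n$.

Three known facts will be used. First, for $\nu\in\mathcal P$,
$$\sum_x\nu(x)\log\frac1{\nu(x)+1/n}\le \mathbb E_\nu H(\hat\mu_n)\le H(\nu).\tag{1}$$
Both sides follow from Jensen's inequality. For the left side, note that $\mathbb E_\nu H(\hat\mu_n)=-\mathbb E_\nu\log\hat\mu_n(X_1)$ and $\mathbb E_\nu[\hat\mu_n(X_1)\mid X_1=x]\le\nu(x)+1/n$. In particular, the bias is at most $|A_\nu|/n$ in absolute value.

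Second, for $n\ge2$, $\eta>0$ and every $\nu$ (Antos and Kontoyiannis, 2001),
$$\mathbb P_\nu\big(|H(\hat\mu_n)-\mathbb E_\nu H(\hat\mu_n)|>\eta\big)\le2\exp\Big(-\frac{n\eta^2}{2\log^2n}\Big).\tag{2}$$

Third, the data-processing inequality gives, for any probability measures $P,Q$ and any event $A$,
$$Q(A)\log\frac1{P(A)}\le D(Q\|P)+\log2.\tag{3}$$

### 2.1 Discontinuity results for the Shannon entropy

Fix $\mu\in\mathbb H$ and abbreviate $H=H(\mu)$. For $\delta>0$, define
$$\Delta_k(\mu,\delta)=\inf\{D(\nu\|\mu):\nu\in\mathcal F_k,\ |H(\nu)-H|>\delta\}.\tag{4}$$
As $k\to\infty$, this decreases to the corresponding infimum over $\mathcal F$, denoted by $\Delta(\mu,\delta)$. The value $\Delta=\infty$ can occur only when $\mu\in\mathcal F$. In that case the estimators constructed below never err by more than $\delta$, so we leave it aside.

The entropy is lower semicontinuous in total variation, by Fatou's lemma. Pinsker's inequality therefore gives
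$$\Delta^-(\mu,\delta):=\inf\{D(\nu\|\mu):\nu\in\mathcal F,\ H(\nu)<H-\delta\}>0.\tag{5}$$

A distribution is *power dominated* if $\sum_x\mu(x)^t<\infty$ for some $t\in(0,1)$, and *hyperbolic* otherwise.

Let $Z(x)=\log(1/\mu(x))$ on $A_\mu$, and let $\mathbb E$ without a subscript denote integration with respect to $\mu$. For a nonzero function $Y$ with finitely many values and $0\le Y\le Z$, put
$$\theta(Y)=\min_y\ \frac1y\log\frac{H+1}{\mathbb E[Y;\,Y\ge y]},\tag{6}$$
where $y$ ranges over the positive values of $Y$. Since $\mathbb EY\le H$, we have $\theta(Y)>0$.

List the masses of $\mu$ as $\mu_1\ge\mu_2\ge\cdots$, set $z_i=\log(1/\mu_i)$, and let $T_k$ be the set of the first $k$ symbols in this order. For hyperbolic $\mu$, define
$$\theta_k=\theta(Z\mathbf 1_{T_k})=\min_{j\le k}\ \frac1{z_j}\log\frac{H+1}{\sum_{i=j}^k\mu_iz_i}.\tag{7}$$

**Theorem 1.** *Let $\mu\in\mathbb H$ and $\delta>0$.*

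*i) If $\mu$ is power dominated, then $\Delta(\mu,\delta)>0$.*

*ii) If $\mu$ is hyperbolic, then*
$$\Delta_k(\mu,\delta)\sim\delta\,\theta_k\qquad(k\to\infty).$$
*Moreover, $\theta_k\to0$, $\theta_k\log k\to\infty$, and $\theta_{k'}\sim\theta_k$ whenever $k'\asymp k$.*

Part i), together with the fact that $\Delta=0$ in part ii), is the dichotomy of Harremoës and Topsøe. The new content is the rate at which $\Delta_k$ vanishes.

## 3. Error probabilities in Shannon entropy estimation

For an estimator $\hat H_n=\hat H_n(X_1,\dots,X_n)$, define the exponent
$$\mathcal E_n(\mu,\delta)=-\frac1n\log\mathbb P_\mu\big(|\hat H_n-H(\mu)|>\delta\big).\tag{8}$$
If $\hat H_n$ is consistent at each $\nu\in\mathcal F$, then (3) with $Q=\nu^n$ gives Bahadur's bound $\limsup_n\mathcal E_n\le\Delta(\mu,\delta)$. Hence $\mathcal E_n\to0$ at every hyperbolic $\mu$. How fast it must vanish depends on how uniform the consistency is.

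Throughout, $(k_n)$ is a sequence of integers with $k_n\to\infty$ and $k_n=O(n\log n)$.

**Definition.** An estimator has *resolution* $(k_n)$ if, for every $\eta>0$ and every $j_n=o(k_n)$,
$$\sup_{\nu\in\mathcal F_{j_n}}\mathbb P_\nu\big(|\hat H_n-H(\nu)|>\eta\big)\to0 .$$

This is the large-alphabet criterion of Section 1, with the location of the support unknown.

**Theorem 2.** *If an estimator has resolution $(k_n)$, then for every $\mu\in\mathbb H$ and $\delta>0$,*
$$\mathcal E_n(\mu,\delta)\le(1+o(1))\,\Delta_{k_n}(\mu,\delta).$$

### 3.1 The classical plug-in estimator

By (1) and (2), the estimator $H(\hat\mu_n)$ has resolution $k_n=n$. Its exponent is governed by a second truncation of $Z$, namely $\bar\theta_n=\theta(\min\{Z,\log(en)\})$.

**Theorem 3.** *Let $\hat H_n=H(\hat\mu_n)$, $\mu\in\mathbb H$ and $\delta>0$.*

*i) If $\mu$ is power dominated, then $\mathcal E_n(\mu,\delta)\to\Delta(\mu,\delta)$.*

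*ii) If $\mu$ is hyperbolic, then $\mathcal E_n(\mu,\delta)\sim\delta\,\bar\theta_n$, where $\bar\theta_n\to0$ and $\bar\theta_n\log n\to\infty$.*

Part i) says that the finite-alphabet formula persists at the points of continuity. Part ii) has no finite-alphabet counterpart.

As an example, take $\mu(x)\propto1/\big((x+1)\log^\beta(x+1)\big)$ with $\beta>2$. Appendix C shows that $\theta_n\sim\bar\theta_n\sim(\beta-2)\log\log n/\log n$. Therefore
$$\mathbb P_\mu\big(|H(\hat\mu_n)-H(\mu)|>\delta\big)=\exp\Big\{-(1+o(1))\,\delta(\beta-2)\,\frac{n\log\log n}{\log n}\Big\}.\tag{9}$$

## 4. The Data-Driven histogram-based estimator

Let $1/n\le\epsilon\le1$. We consider the data-driven distribution of Silva (2017) and a discounted version of it:
$$\hat\mu_{n,\epsilon}(x)\propto N_x\,\mathbf 1\{N_x\ge n\epsilon\},\qquad \tilde\mu_{n,\epsilon}(x)\propto (N_x-1)\,\mathbf 1\{N_x-1\ge n\epsilon\}.$$
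If all the weights vanish, the point mass at $X_1$ is used.

The distribution $\tilde\mu_{n,1/n}$ has no design parameter. It is the empirical distribution of the sample after the first occurrence of each symbol is deleted. Counts reduced by one are familiar from text compression (Cleary and Witten, 1984).

The next result bounds the reverse I-divergence of these distributions. Put
$$S_\mu(a)=\sum_x\min\{\mu(x),a\},\qquad R_n(\mu)=\frac1n\Big[\log(e\sqrt n)+\sum_x\log\big(1+3n\mu(x)\big)\Big].$$

**Theorem 4.** *Let $\mu\in\mathcal P$, $d>0$ and $\ell\ge2$. Let $\hat\nu_n$ be either $\tilde\mu_{n,\epsilon_n}$ with $n\epsilon_n\ge1$, or $\hat\mu_{n,\epsilon_n}$ with $n\epsilon_n\ge\ell$.*

*i) For every such $n$,*
$$\mathbb P_\mu\big(D(\hat\nu_n\|\mu)\ge d\big)\le\exp\Big\{-n\Big[\big(1-\tfrac1\ell\big)(1-e^{-d})-S_\mu(2\epsilon_n\log\ell)-R_n(\mu)\Big]\Big\}.\tag{10}$$

*ii) If $\epsilon_n\to0$, then*
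$$\limsup_{n\to\infty}\frac1n\log\mathbb P_\mu\big(D(\hat\nu_n\|\mu)\ge d\big)\le-\big(1-\tfrac1\ell\big)d.\tag{11}$$

*iii) If $\mu$ is hyperbolic, $\ell$ is an integer and $\hat\nu_n=\hat\mu_{n,\ell/n}$, then (11) is an equality. The equality also holds for $\ell=1$, where $\hat\nu_n=\hat\mu_n$.*

Both remainders in (10) vanish for every $\mu$. Indeed, $S_\mu(a)\to0$ as $a\to0$ by dominated convergence, and $\log(1+3n\mu(x))\le3n\min\{\mu(x),n^{-1/2}\}$.

Finite entropy gives rates. The function $u\log(1/u)$ increases on $[0,1/e]$, and at most two atoms exceed $1/e$. Hence, for $\mu\in\mathbb H$ and $a\le1/e$,
$$S_\mu(a)\le\frac{H}{\log(1/a)}+2a,\qquad R_n(\mu)=O\Big(\frac1{\log n}\Big).\tag{12}$$

The known deviation inequalities for $D(\hat\mu_n\|\mu)$ depend on the alphabet size (Mardia et al., 2020; Guo and Richardson, 2021; Agrawal, 2022). Part iii) shows that no exponential bound holds for $\hat\mu_n$ at a hyperbolic distribution. Removing the singletons recovers half of the finite-alphabet exponent $d$, and removing the first occurrences recovers all of it. For bounds in direct I-divergence in terms of an effective support size, see Mourtada (2025).

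Combining Theorems 1 and 4 gives the main result.

**Theorem 5.** *Let $\epsilon_n\to0$ with $n\epsilon_n\ge1$, and let $k_n\asymp1/(\epsilon_n\log(1/\epsilon_n))$. Then $H(\tilde\mu_{n,\epsilon_n})$ has resolution $(k_n)$, and*
$$\mathcal E_n(\mu,\delta)\sim\Delta_{k_n}(\mu,\delta)\qquad\text{for every }\mu\in\mathbb H\text{ and }\delta>0 .$$
*If $n\epsilon_n\to\infty$, the same conclusions hold for $H(\hat\mu_{n,\epsilon_n})$.*

By Theorem 2, no estimator of the same resolution has an asymptotically larger exponent at even one pair $(\mu,\delta)$. The threshold therefore trades resolution for reliability in the optimal way. For the distribution in (9), the choice $\epsilon_n=n^{-\tau}$ with $0<\tau<1$ multiplies the exponent by $1/\tau$.

## 5. The range of the trade-off

Theorem 5 reaches resolutions up to the order $n/\log n$. This limit applies to all estimators.

**Theorem 6.** *An estimator with resolution $(k_n)$ and with $\mathcal E_n(\mu,\delta)\sim\Delta_{k_n}(\mu,\delta)$ for all $\mu\in\mathbb H$ and $\delta>0$ exists if and only if $k_n=O(n/\log n)$.*

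*If $k_n\log n/n$ is unbounded, there is one $\mu\in\mathbb H$ at which every estimator with resolution $(k_n)$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathcal E_n(\mu,\delta)}{\Delta_{k_n}(\mu,\delta)}=0\qquad\text{for all }\delta>0.$$

Applied with $k_n=n$, Theorems 2 and 6 compare the estimators of Theorem 5 with the classical plug-in estimate. Asymptotically, their exponent is at least as large at every $\mu$. At some $\mu$ it is larger by an unbounded factor along a subsequence.

The last result identifies the speeds that can be guaranteed from finite entropy alone.

**Theorem 7.** *Let $k_n\le n$, and let $(v_n)$ be a positive sequence. The following are equivalent.*

*i) Some estimator with resolution $(k_n)$ satisfies, for every $\mu\in\mathbb H$ and $\delta>0$,*
$$\mathbb P_\mu\big(|\hat H_n-H(\mu)|>\delta\big)\le e^{-v_n}\quad\text{for all large }n.$$

*ii) $v_n=O(n/\log k_n)$.*

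In particular, the distribution-free speed of the classical plug-in estimate is exactly $n/\log n$. Every speed $v_n=o(n)$ is achieved by the data-driven estimator with a sufficiently slowly vanishing threshold.

## 6. Proofs of the Main results

The proofs use two auxiliary results, stated and proved in the appendices. Proposition 1 concerns exponential tilts of truncations of $Z$, and Proposition 2 is a bound for Poisson variables.

### 6.1 Theorem 1

*Proof.* For $0<s<1$, put $g_i(s)=(\mu_i^{1-s}-\mu_i)/s$ and $G_j(s)=\sum_{i\le j}g_i(s)$. Let $\nu\in\mathcal F$ with $\nu\ll\mu$, and let $j=|A_\nu|$. By Jensen's inequality,
$$sH(\nu)-(1-s)D(\nu\|\mu)=\sum_{x\in A_\nu}\nu(x)\log\frac{\mu(x)^{1-s}}{\nu(x)}\le\log\sum_{i\le j}\mu_i^{1-s}\le sG_j(s).$$
Consequently,
$$D(\nu\|\mu)\ge s\,[H(\nu)-G_j(s)].\tag{13}$$

If $\mu$ is power dominated, then $\sup_jG_j(s)\le\mathbb E[Ze^{sZ}]\to H$ as $s\downarrow0$. Part i) follows from (13) and (5).

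From now on $\mu$ is hyperbolic. We apply Proposition 1 to $Y_k=Z\mathbf 1_{T_k}$. The function $G_k$ of that proposition is the one just defined.

**The size of $\theta_k$.** By Proposition 1(a), $\theta_k\to0$ and $\theta_ky_k\to\infty$, where $y_k$ attains the minimum in (6). Suppose that $y_k>2\log k\ge1$. Then
$$\mathbb E[Y_k;Y_k\ge y_k]\le ky_ke^{-y_k}\le y_ke^{-y_k/2},$$
so $\theta_k\ge1/2-1/e$. This is impossible for large $k$. Hence $\theta_k\log k\ge\theta_ky_k/2\to\infty$.

**Lower bound on $\Delta_k$.** Fix $c\in(0,1)$ and let $s=c\theta_k$. For $s\le1/2$, the function $u^{1-s}-u$ increases on $[0,1/4]$. Thus $g_i(s)$ is non-increasing in $i\ge4$, and for large $k$,
$$kg_k(s)\le2\big[G_k(s)-G_{\lfloor k/2\rfloor}(s)\big].$$
Here $G_k(s)\to H$ by Proposition 1(b), and $G_{\lfloor k/2\rfloor}(s)\ge\sum_{i\le k/2}\mu_iz_i\to H$. So $kg_k(s)\to0$.

Since $G_j(s)\le G_k(s)+jg_k(s)$ for all $j$, inequality (13) provides a sequence $\eta_k\to0$ such that, for large $k$,
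$$D(\nu\|\mu)\ge c\,\theta_k\Big[H(\nu)-H-\eta_k\Big(1+\frac{|A_\nu|}k\Big)\Big]\qquad\text{for all }\nu\in\mathcal F.\tag{14}$$
Combining (14) with (5) and letting $c\uparrow1$, we get $\liminf_k\Delta_{2k}(\mu,\delta)/\theta_k\ge\delta$.

**Upper bound on $\Delta_k$.** Fix $\delta'>\delta$. Proposition 1(c) gives $\nu_k=\mu e^{t_kY_k-\psi_k(t_k)}$ with
$$\sum_x\nu_k(x)Y_k(x)=H+\delta',\qquad D(\nu_k\|\mu)\le(\delta'+o(1))\theta_k.$$
Because $\psi_k(t_k)\ge0$ and $z_i\ge\log i$,
$$q_k:=\nu_k(T_k^c)\le\mu(T_k^c)\le H/\log k=o(\theta_k).$$
Let $\nu_k'=\nu_k(\cdot\mid T_k)\in\mathcal F_k$. The mean of $Z$ under $\nu_k'$ is $(H+\delta')/(1-q_k)$, so
$$D(\nu_k'\|\mu)=t_k\frac{H+\delta'}{1-q_k}-\psi_k(t_k)-\log(1-q_k)=D(\nu_k\|\mu)+O(q_k).$$
It follows that $H(\nu'_k)=(H+\delta')/(1-q_k)-D(\nu_k'\|\mu)\to H+\delta'$. Thus $\nu_k'$ is eventually feasible in (4). Letting $\delta'\downarrow\delta$ gives $\limsup_k\Delta_k(\mu,\delta)/\theta_k\le\delta$.

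Since $\Delta_{2k}\le\Delta_k$, the two bounds show that $\Delta_{2k}\sim\Delta_k\sim\delta\theta_k$. The assertion about $k'\asymp k$ follows from the monotonicity of $\Delta_k$. ∎

### 6.2 Theorem 2

*Proof.* Fix $\eta\in(0,1)$. There is $c>0$ such that, for all large $n$,
$$\mathbb P_\nu\big(|\hat H_n-H(\nu)|>\eta\big)\le\eta\qquad\text{for all }\nu\in\mathcal F_{\lceil ck_n\rceil}.$$
Otherwise there would be $n_1<n_2<\cdots$ such that this fails at $n_i$ with $c=1/i$. The sequence with $j_{n_i}=\lceil k_{n_i}/i\rceil$, and $j_n=1$ elsewhere, would then contradict the definition of resolution.

If $\nu\in\mathcal F_{\lceil ck_n\rceil}$ and $|H(\nu)-H|>\delta+\eta$, the event $\{|\hat H_n-H|>\delta\}$ has $\mathbb P_\nu$-probability at least $1-\eta$. By (3),
$$(1-\eta)\,\mathcal E_n(\mu,\delta)\le\Delta_{\lceil ck_n\rceil}(\mu,\delta+\eta)+\frac{\log2}n.$$

For hyperbolic $\mu$, Theorem 1 shows that the right side is $(\delta+\eta+o(1))\theta_{k_n}$, because $1/n=o(1/\log k_n)$. For power dominated $\mu$, the right side tends to $\Delta(\mu,\delta+\eta)$. This decreases to $\Delta(\mu,\delta)$ as $\eta\downarrow0$, since the inequality in (4) is strict. In both cases, letting $\eta\downarrow0$ completes the proof. ∎

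### 6.3 Theorem 3

*Proof.* We use Theorem 4, whose proof does not depend on this one.

**Underestimation.** Let $f=\log(1/\hat\mu_n)$. Conditioning on $\{f\le\log(1/\epsilon)\}$ lowers the mean of $f$, so
$$H(\hat\mu_{n,\epsilon})\le\sum_x\hat\mu_{n,\epsilon}(x)f(x)\le H(\hat\mu_n).$$
If no symbol is retained, $H(\hat\mu_{n,\epsilon})=0\le H(\hat\mu_n)$ as well. Therefore $H(\hat\mu_n)<H-\delta$ implies $D(\hat\mu_{n,\epsilon}\|\mu)\ge\Delta^-(\mu,\delta)$.

Apply (11) with $\epsilon_n=n^{-1/2}$ and let $\ell\to\infty$. Underestimation has asymptotic exponent at least $\Delta^-(\mu,\delta)$, which is positive and at least $\Delta(\mu,\delta)$.

**Part i).** We use the convexity argument of Csiszár (1984). Let
$$A_J=\{H(\hat\mu_n)>H+\delta,\ \max_iX_i\le J\}.$$
If $A_J$ has positive probability, put $Q=\mu^n(\cdot\mid A_J)$. All marginals of $Q$ equal $\bar\nu=\mathbb E_Q\hat\mu_n\in\mathcal F$, and $H(\bar\nu)>H+\delta$ by concavity. Thus
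$$-\log\mathbb P_\mu(A_J)=D(Q\|\mu^n)\ge nD(\bar\nu\|\mu)\ge n\Delta(\mu,\delta).$$
Letting $J\to\infty$ and using the previous step gives $\liminf_n\mathcal E_n\ge\Delta(\mu,\delta)$. Theorem 2 gives the reverse inequality.

**Part ii), upper bound on the probability.** Put $L=\log(en)$ and $Y_n=\min\{Z,L\}$, and apply Proposition 1 to $(Y_n)$. Since $y_n\le L$, part (a) gives $\bar\theta_n\to0$ and $\bar\theta_nL\to\infty$.

Let $B=\{Z\le L\}$. The inequality $\log u\le u-1$ gives
$$\sum_{x\in B}\hat\mu_n(x)\log\frac{\mu(x)}{\hat\mu_n(x)}\le1-\hat\mu_n(B)=\hat\mu_n(B^c).$$
The symbols outside $B$ contribute at most $\hat\mu_n(B^c)\log n$ to $H(\hat\mu_n)$. Adding the two bounds,
$$H(\hat\mu_n)\le\frac1n\sum_{i=1}^nY_n(X_i).$$
Take $s=c\bar\theta_n$ with $c\in(0,1)$. By Proposition 1(b), $\log\mathbb Ee^{sY_n}\le s(H+o(1))$. Chernoff's inequality then gives
$$\mathbb P_\mu\big(H(\hat\mu_n)>H+\delta\big)\le\exp\{-nc\bar\theta_n(\delta-o(1))\}.$$
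Underestimation is negligible on this scale. Letting $c\uparrow1$ yields $\liminf_n\mathcal E_n/\bar\theta_n\ge\delta$.

**Part ii), lower bound on the probability.** Fix $\delta'>\delta$, and take $\nu_n$ and $t_n$ from Proposition 1(c). On $A_\mu$ we have $\nu_n\le e^{-(1-t_n)Y_n}$, and hence
$$\nu_n+\frac1n\le e^{-(1-t_n)Y_n}\big(1+e^{1+Y_n-L}\big).$$
By convexity, $e^{Y_n-L}\le e^{-L}+Y_n/L$. So (1) gives
$$\mathbb E_{\nu_n}H(\hat\mu_n)\ge\Big(1-t_n-\frac eL\Big)(H+\delta')-\frac1n\ \longrightarrow\ H+\delta'.$$
By (2), $\mathbb P_{\nu_n}(H(\hat\mu_n)>H+\delta)\to1$. Now (3) gives $\mathcal E_n\le(\delta'+o(1))\bar\theta_n$, and we let $\delta'\downarrow\delta$. ∎

### 6.4 Theorem 4

*Proof.* Let $M_x$ be the weight of $x$ in the definition of $\hat\nu_n$, and let $w=\sum_xM_x/n$. Put $m=\lceil n\epsilon_n\rceil\le2n\epsilon_n$. For both estimators,
$$0\le N_x-M_x\le2n\epsilon_n\ \text{ for all }x,\qquad\text{and every atom of }\hat\nu_n\text{ is at least }\epsilon_n.\tag{15}$$

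Let $\phi(j,\lambda)=j\log(j/\lambda)-j+\lambda\ge0$, with $\phi(0,\lambda)=\lambda$. Define $W=\sum_{x\in A_\mu}\phi(M_x,n\mu(x))$. Writing $D=D(\hat\nu_n\|\mu)$ and using $M_x=nw\hat\nu_n(x)$, we obtain
$$\frac Wn=wD+w\log w-w+1\ge\max\{wD,\ 1-e^{-D}\}.\tag{16}$$
The second lower bound comes from minimizing over $w$.

**Part i).** The counts $(N_x)$ have the law of independent Poisson variables with means $n\mu(x)$, conditioned to sum to $n$. The conditioning event has probability at least $1/(e\sqrt n)$. By Proposition 2,
$$\mathbb E_\mu e^{(1-1/\ell)W}\le e\sqrt n\prod_x\min\{e^{n\mu(x)},\ell^m\}\,\big(1+3n\mu(x)\big).$$
Markov's inequality gives, for every $a>0$,
$$\mathbb P_\mu(W\ge na)\le\exp\Big\{-n\Big[\big(1-\tfrac1\ell\big)a-S_\mu(2\epsilon_n\log\ell)-R_n(\mu)\Big]\Big\}.\tag{17}$$
Together with (16), this proves (10).

**Part ii).** Fix $\eta\in(0,1)$. By (16),
$$\mathbb P_\mu(D\ge d)\le\mathbb P_\mu\big(W\ge n(1-\eta)d\big)+\mathbb P_\mu(w<1-\eta).$$
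For each $J$, (15) gives $1-w\le2J\epsilon_n+\hat\mu_n(\{x>J\})$. So for large $n$, a union bound over subsets of the observations gives
$$\mathbb P_\mu(w<1-\eta)\le2^n\mu(\{x>J\})^{\eta n/2}.$$
Since $J$ is arbitrary, this probability decays faster than any exponential. Apply (17) and let $\eta\downarrow0$.

**Part iii).** Fix $a>d/\ell$ and let $I_n=\{x:an\le Z(x)<a(n+1)\}$. Since $\mathbb Ee^{sZ}=\infty$ for all $s>0$, we have $\limsup_nn^{-1}\log\mu(I_n)=0$.

Suppose that $X_1=\dots=X_\ell=x\in I_n$. Then $\hat\nu_n(x)\ge\ell/n\ge\mu(x)$ for large $n$. Since $D=\sum_y\phi(\hat\nu_n(y),\mu(y))$, for large $n$ we get
$$D\ge\phi\big(\ell/n,\mu(x)\big)\ge\frac\ell n\Big(an+\log\frac\ell n-1\Big)\ge d.$$
This event has probability $\sum_{x\in I_n}\mu(x)^\ell\ge e^{-(\ell-1)a(n+1)}\mu(I_n)$. Letting $a\downarrow d/\ell$ proves the reverse of (11). For $\ell=1$, inequality (11) itself is trivial. ∎

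### 6.5 Theorem 5

*Proof.* Let $\hat\nu_n$ be either of the two distributions. Under the stated assumptions, Theorem 4 applies with any fixed $\ell$ once $n$ is large.

**Resolution.** Suppose the sample comes from a member of $\mathcal F_{j_n}$, where $j_n=o(k_n)$. By (15),
$$1-w\le2j_n\epsilon_n=o\big(1/\log(1/\epsilon_n)\big).$$
Write $\hat\mu_n=w\hat\nu_n+(1-w)\nu'$, where both components belong to $\mathcal F_{j_n}$. The entropy of this mixture exceeds the weighted average of the component entropies by an amount between $0$ and the binary entropy $h(w)$. Since $j_n\le1/\epsilon_n$ eventually,
$$|H(\hat\mu_n)-H(\hat\nu_n)|\le h(w)+(1-w)\log j_n\to0,$$
uniformly over such samples. The plug-in estimate has resolution $n$, and $k_n=o(n)$. So $H(\hat\nu_n)$ has resolution $(k_n)$, and Theorem 2 gives the upper bound on $\mathcal E_n$.

**Power dominated $\mu$.** An error larger than $\delta$ implies $D(\hat\nu_n\|\mu)\ge\Delta(\mu,\delta)$. Apply (11) and let $\ell\to\infty$.

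**Hyperbolic $\mu$.** For large $n$, (15) shows that all but at most two atoms of $\hat\nu_n$ lie in $[\epsilon_n,1/e]$. Hence, for a constant $C$,
$$|A_{\hat\nu_n}|\le2+\frac{H(\hat\nu_n)}{\epsilon_n\log(1/\epsilon_n)}\le Ck_n\big(1+H(\hat\nu_n)\big).$$
Fix $c\in(0,1)$ and substitute this in (14):
$$D(\hat\nu_n\|\mu)\ge c\,\theta_{k_n}\big[H(\hat\nu_n)-H-(C+1)\eta_{k_n}\big(1+H(\hat\nu_n)\big)\big].$$
For large $n$ the bracket increases with $H(\hat\nu_n)$. So $H(\hat\nu_n)>H+\delta$ implies
$$D(\hat\nu_n\|\mu)\ge d_n:=c^2\delta\,\theta_{k_n}.$$
Since $d_n\to0$, (5) gives the same conclusion when $H(\hat\nu_n)<H-\delta$.

Apply (10) with $d=d_n$ and fixed $\ell$. We have $1-e^{-d_n}\sim d_n$. By (12), both remainders are $O(1/\log k_n)$, which is $o(\theta_{k_n})$ by Theorem 1. Therefore
$$\liminf_{n\to\infty}\frac{\mathcal E_n(\mu,\delta)}{\theta_{k_n}}\ge\big(1-\tfrac1\ell\big)c^2\delta.$$
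Let $\ell\to\infty$ and $c\uparrow1$, and use $\Delta_{k_n}\sim\delta\theta_{k_n}$. ∎

### 6.6 Theorem 6

This proof and the next use *block distributions*. Given sizes $K_i$ and weights $\omega_i$ with $\sum_i\omega_i\le1/2$, take disjoint sets $B_i\not\ni1$ with $|B_i|=K_i$. Spread the mass $\omega_i$ uniformly on $B_i$, and put the remaining mass on the symbol $1$.

On $B_i$, the function $Z$ equals $\zeta_i=\log(K_i/\omega_i)$. The entropy is finite if $\sum_i\omega_i\zeta_i<\infty$. The distribution is hyperbolic if $\log(1/\omega_i)=o(\log K_i)$, because then $K_i^{1-t}\omega_i^t\to\infty$ for every $t<1$.

*Proof.* If $k_n=O(n/\log n)$, apply Theorem 5 to $\tilde\mu_{n,\epsilon_n}$ with $\epsilon_n=\max\{1/n,\,1/(k_n\log k_n)\}$. Suppose now that $k_n\log n/n$ is unbounded.

**The distribution.** Choose $n_1<n_2<\cdots$ along which $k_n\log n/n\to\infty$, and write
$$\kappa_i=k_{n_i},\qquad b_i=\log\kappa_i,\qquad r_i=\frac{n_i}{\kappa_ib_i},\qquad\rho_i=\frac{\log b_i}{b_i}+\sqrt{r_i}.$$
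Then $b_i\sim\log n_i$ and $\rho_i\to0$. By passing to a further subsequence, we may assume
$$b_1\ge10,\qquad b_i\ge4b_{i-1},\qquad b_{i-1}\rho_i\to0.$$
Let $\mu$ be the block distribution with $K_i=\kappa_i^2$ and $\omega_i=b_i^{-2}$. Then $2b_i\le\zeta_i\le3b_i$, and $\mu$ is hyperbolic with finite entropy.

The set $F_i=\{1\}\cup B_1\cup\dots\cup B_{i-1}$ has at most $2\sqrt{\kappa_i}$ elements. So $T_{\kappa_i}$ consists of $F_i$ and part of $B_i$. In (7), the terms indexed by $F_i$ are at least $\log(1+1/H)/(3b_{i-1})$. For the other terms, the sum in the denominator is at most $\omega_i\zeta_i/\kappa_i\le1/\kappa_i$, so these terms are at least $1/3$. By Theorem 1,
$$1/\Delta_{\kappa_i}(\mu,\delta)=O(b_{i-1}).\tag{18}$$

**A random support.** We use a birthday-type argument, as in Batu et al. (2005). Take $i$ large, and set $n=n_i$, $u=2\delta/b_i$ and $j=\lceil\kappa_i\sqrt{r_i}\rceil$. Then $j=o(\kappa_i)$ and $n/(jb_i)\le\sqrt{r_i}$. In particular, $\log j\sim b_i$.

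For a uniformly random subset $C\subset B_i$ of size $j$, define
$$\nu_C=(1-u)\,\mu(\cdot\mid F_i)+u\,\mathrm{Unif}(C),$$
and let $Q$ be the average of $\nu_C^n$ over $C$.

Each $\nu_C$ has $o(\kappa_i)$ atoms. Concavity and lower semicontinuity give $H(\nu_C)\ge H+2\delta-o(1)$. Hence $Q(\hat H_n>H+\delta)\to1$ for every estimator with resolution $(k_n)$.

Consider a sample with $U$ observations in $B_i$, taking $U-V$ distinct values. The set $C$ contains all these values with probability at most $(j/K_i)^{U-V}$. Also $(1-u)\mu(\cdot\mid F_i)\le\mu$, because $\mu(F_i^c)\le2\omega_i\le u$. It follows that
$$\frac{dQ}{d\mu^n}\le\Big(\frac{u/j}{\omega_i/K_i}\Big)^{U}\Big(\frac j{K_i}\Big)^{U-V}\le\Big(\frac u{\omega_i}\Big)^UK_i^{V}.$$
Under $Q$, the mean of $U$ is $nu$. The variable $V$ is at most the number of pairs of equal observations in $B_i$, so its mean is at most $n^2u^2/(2j)$. Thus
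$$\frac1nD(Q\|\mu^n)\le\frac{2\delta\log(2\delta b_i)}{b_i}+\frac{4\delta^2n}{jb_i}=O(\rho_i).$$
By (3), $\mathcal E_{n_i}(\mu,\delta)=O(\rho_i)$. Together with (18), this gives $\mathcal E_{n_i}/\Delta_{\kappa_i}=O(b_{i-1}\rho_i)\to0$. ∎

### 6.7 Theorem 7

*Proof.* Assume ii), and let $k_n'=\min\{k_n,\lceil\sqrt n\rceil\}$. When $k_n'=k_n$, use the estimator of resolution $(k_n')$ from Theorem 6. For the other $n$, use the plug-in estimate. The combined estimator has resolution $(k_n)$. By Theorems 1 and 3, it satisfies $\mathcal E_n(\mu,\delta)\log k_n\to\infty$ for all $\mu$ and $\delta$. This gives i).

Suppose ii) fails. Choose $n_1<n_2<\cdots$ such that, with $\kappa_i=k_{n_i}$ and $b_i=\log\kappa_i$,
$$b_1\ge10,\qquad b_i\ge4b_{i-1},\qquad v_{n_i}\ge i^2n_i/b_i.$$
Let $\mu$ be the block distribution with $K_i=\lfloor\kappa_i/2\rfloor$ and $\omega_i=2^{-i}/b_i$. Then $b_i\le\zeta_i\le3b_i$, the distribution is hyperbolic with finite entropy, and $B_i\subset T_{\kappa_i}$. By (7),
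$$\theta_{\kappa_i}\le\frac1{\zeta_i}\log\frac{H+1}{\omega_i\zeta_i}\le\frac{\log\big(2^i(H+1)\big)}{b_i}.$$
By Theorems 1 and 2, every estimator with resolution $(k_n)$ has $n_i\mathcal E_{n_i}(\mu,\delta)=O(in_i/b_i)=o(v_{n_i})$. So i) fails. ∎

## 7. Summary and Final Remarks

The error probability of entropy estimation is governed by the quantitative form of the discontinuity of the entropy. At power dominated distributions, all the estimators considered attain Bahadur's exponent. At hyperbolic distributions the decay is subexponential, and for resolutions $k_n=O(n/\log n)$ the optimal error probability is $\exp\{-(1+o(1))\,\delta n\theta_{k_n}\}$. Silva's estimator attains it when $k_n=o(n/\log n)$, and the discounted version attains it on the whole range.

The asymptotic results concern a fixed tolerance and the first-order term of the logarithm of the probability. Beyond the order $n/\log n$, the bound of Theorem 2 remains valid. For $k_n=n$, the classical plug-in estimate meets it whenever $\bar\theta_n\sim\theta_n$, as in (9). The best exponent in that range for irregular tails, such as those in Theorem 6, is not determined here.

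## Appendix A. Proposition 1

Truncation followed by exponential tilting is a classical device for heavy-tailed sums (Nagaev, 1979). The version below needs no regularity of the tail.

**Proposition 1.** *Let $\mu\in\mathbb H$ be hyperbolic. Let $Y_k$ be nonzero functions with finitely many values, such that $0\le Y_k\le Z$ and $Y_k\to Z$ pointwise on $A_\mu$. Let $\vartheta_k=\theta(Y_k)$, with the minimum in (6) attained at $y_k$. Put $\psi_k(s)=\log\mathbb Ee^{sY_k}$ and $G_k(s)=\mathbb E[e^{sY_k}-1]/s$.*

*(a) $\vartheta_k\to0$ and $\vartheta_ky_k\to\infty$.*

*(b) $G_k(c\vartheta_k)\to H$ for every $c\in(0,1)$.*

*(c) Let $\delta'>0$. For large $k$ there are $t_k>0$, with $t_k\to0$, such that $\nu_k=\mu e^{t_kY_k-\psi_k(t_k)}$ satisfies*
$$\sum_x\nu_k(x)Y_k(x)=H+\delta',\qquad D(\nu_k\|\mu)\le(\delta'+o(1))\vartheta_k.$$

*Proof.* By dominated convergence, $\mathbb EY_k\to H$. By (6),
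$$\mathbb E[Y_k;Y_k\ge y]\le(H+1)e^{-\vartheta_ky}\qquad\text{for all }y>0,\tag{19}$$
with equality at $y=y_k$.

(a) Suppose that $\vartheta_k\ge a>0$ along a subsequence. Fatou's lemma and (19) give $\mathbb E[Z;Z>y]\le(H+1)e^{-ay}$ for all $y>0$. Then $\sum_x\mu(x)^{1-s}=\mathbb Ee^{sZ}<\infty$ for small $s>0$, a contradiction. So $\vartheta_k\to0$.

Since $\vartheta_ky_k\ge\log(1+1/H)$, it follows that $y_k\to\infty$. Consequently,
$$(H+1)e^{-\vartheta_ky_k}\le\mathbb E[Z;Z\ge y_k]\to0.$$

(b) We have
$$\mathbb EY_k\le G_k(c\vartheta_k)\le\mathbb E[Y_ke^{c\vartheta_kY_k}]=\mathbb EY_k+\int_0^\infty ce^{cu}\,\mathbb E[Y_k;Y_k\ge u/\vartheta_k]\,du.$$
The integrand tends to zero for each $u>0$, since $Y_k\le Z$ and $\vartheta_k\to0$. By (19), it is at most $(H+1)e^{-(1-c)u}$. So the integral tends to zero.

(c) Fix $c>1$ and let $s=c\vartheta_k$. Since $(e^u-1)/u$ increases in $u$, the equality case of (19) and part (a) give
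$$G_k(s)\ge(H+1)e^{-\vartheta_ky_k}\,\frac{e^{c\vartheta_ky_k}-1}{c\vartheta_ky_k}\to\infty.$$
As $\psi_k$ is convex and $s\to0$,
$$\psi_k'(s)\ge\frac{\psi_k(s)}s=\frac{\log(1+sG_k(s))}s\to\infty.$$
Also $\psi_k'(0)=\mathbb EY_k\le H$. Hence, for large $k$, the equation $\psi_k'(t)=H+\delta'$ has a smallest positive solution $t_k$, and $t_k\le c\vartheta_k$. Since $c>1$ is arbitrary, $t_k\le(1+o(1))\vartheta_k$.

The mean of $Y_k$ under $\nu_k$ is $\psi_k'(t_k)$. Finally, Jensen's inequality gives $\psi_k(t_k)\ge t_k\mathbb EY_k$, so
$$D(\nu_k\|\mu)=t_k\psi_k'(t_k)-\psi_k(t_k)\le t_k(H+\delta'-\mathbb EY_k)\le(\delta'+o(1))\vartheta_k.\qquad∎$$

## Appendix B. Proposition 2

**Proposition 2.** *Let $N$ be Poisson with mean $\lambda>0$, let $m\ge1$ be an integer, and let $\ell\ge2$. Suppose that either $M=(N-1)\mathbf 1\{N-1\ge m\}$, or $M=N\mathbf 1\{N\ge m\}$ and $m\ge\ell$. With $\phi$ as in Section 6.4,*
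$$\mathbb E\,e^{(1-1/\ell)\phi(M,\lambda)}\le\min\{e^\lambda,\ell^m\}\,(1+3\lambda).$$

*Proof.* In both cases, $M=0$ implies $N\le m$. The event $\{M=0\}$ therefore contributes at most
$$e^{-\lambda/\ell}\sum_{j\le m}\frac{\lambda^j}{j!}\le\min\{e^\lambda,\ell^m\},$$
where the second bound uses $\lambda^j\le\ell^m(\lambda/\ell)^j$. It suffices to show that $\{M>0\}$ contributes at most $3\lambda$.

For $j\ge1$, write $\mathbb P(N=j)=\pi_je^{-\phi(j,\lambda)}$. Here $\pi_j=j^je^{-j}/j!\le0.4/\sqrt j$ by Stirling's inequality.

In the first case, $\mathbb P(N=j+1)=\mathbb P(N=j)\,\lambda/(j+1)$. The contribution is at most
$$\sum_{j\ge1}\mathbb P(N=j+1)\,e^{\phi(j,\lambda)}=\lambda\sum_{j\ge1}\frac{\pi_j}{j+1}\le3\lambda.$$

In the second case, every $j\ge m$ satisfies $j\ge\ell\ge2$. Thus $\phi(j,\lambda)/\ell\ge\phi(j,\lambda)/j\ge\log(j/\lambda)-1$, and the contribution is
$$\sum_{j\ge m}\pi_je^{-\phi(j,\lambda)/\ell}\le e\lambda\sum_{j\ge2}\frac{\pi_j}j\le0.8\,e\lambda\le3\lambda.\qquad∎$$

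## Appendix C. Auxiliary results for the example in (9)

For this distribution, $Z$ is increasing and $Z(x)\sim\log x$. For each fixed $c\in(0,1)$, comparison with an integral gives, as $y\to\infty$,
$$\mathbb E[Z;Z\ge y]\asymp y^{2-\beta},\qquad\mathbb E[Z;cy\le Z\le y]\asymp y^{2-\beta}.$$
Take either $Y=Z\mathbf 1_{T_n}$ with $L=Z(n)$, or $Y=\min\{Z,L\}$ with $L=\log(en)$. In both cases $L\sim\log n$, $Y\le L$, and $Y=Z$ on $\{Z\le L\}$.

The minimizer $y$ in (6) satisfies $y\le L$, and $y\to\infty$ by Proposition 1(a). Hence
$$\theta(Y)\ge\frac{(\beta-2)\log y-O(1)}y\ge(1-o(1))(\beta-2)\frac{\log L}L.$$
On the other hand, (19) at the point $cL$ gives $\theta(Y)\le\big((\beta-2)\log L+O(1)\big)/(cL)$. Letting $c\uparrow1$ shows that $\theta_n\sim\bar\theta_n\sim(\beta-2)\log\log n/\log n$.
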